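# The minimax threshold and limiting law for estimating spiked eigenvalues of mean-field sums of independent random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe independent symmetric $p\times p$ random matrices and estimate the leading eigenvalues of the expectation of their sum. We assume that the mean is bounded and spread over many summands, and that the covariance obeys two mean-field bounds. These conditions involve only two moments. They cover sample covariance matrices with dependent or missing coordinates, heavy-tailed Wigner-type matrices, and random graphs of bounded average degree. We give a threshold determined by the mean and covariance, and a single estimator that recovers a fixed number of separated spikes above it at rate $p^{-1/2}$. Under additional Lyapunov conditions the estimator is asymptotically normal with an explicit variance. For every admissible mean and covariance, neither the threshold nor the variance can be improved, in the minimax sense, when the summands are Gaussian. The Baik–Ben Arous–Péché and Kesten–Stigum thresholds are special cases.

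## 1 Introduction

In high dimension the leading eigenvalues of a sample covariance matrix are biased. Baik, Ben Arous and Péché (2005), Paul (2007) and Bai and Yao (2012) showed that a population spike $\alpha$ produces an outlier at an explicit point $\psi(\alpha)$ when $\psi'(\alpha)>0$. Bai and Ding (2012) inverted this relation to estimate $\alpha$. Zhang, Zheng, Pan and Zhong (2022) proved the central limit theorem (CLT) for the outliers without a block structure on the covariance matrix. They also estimated the unknown terms in its variance, including the $L_4$ norm of the eigenvector. Their work, which is our starting point, still requires each observation to be a linear image of independent coordinates.

A parallel theory exists for sparse matrices, where the Kesten–Stigum condition takes the place of $\psi'(\alpha)>0$. Consistent estimators come from cycle counts (Mossel, Neeman and Sly, 2015) and non-backtracking spectra (Bordenave, Lelarge and Massoulié, 2018; Stephan and Massoulié, 2022; Bordenave, Coste and Nadakuditi, 2023). Ding, Hopkins and Steurer (2020) recover a rank-one spike from noise with two moments. Chen, Cheng and Fan (2021) and Bao, Cheong, Li and Qiu (2026) treat heteroscedastic noise through non-symmetric matrices. All of these works assume independent entries. For correlated entries, Bandeira, Cipolloni, Schröder and van Handel (2024) locate the outliers of the observed matrix in large classes of Gaussian models. Their results extend to sums of uniformly small terms by Brailovskaya and van Handel (2024).

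We ask which eigenvalues of a mean matrix can be estimated, and how accurately, when no such model is available. For sums of independent matrices satisfying Assumptions 1 and 2 below, the answer is governed by one function $\rho$.

1. Separated spikes with $\rho(\alpha)\le 1-\delta$ can be estimated at rate $p^{-1/2}$. So can the bilinear forms of their eigenprojections and the sums of the fourth powers of their eigenvector coordinates. No moment beyond the second is needed, and the covariance is unknown.
2. Under Lyapunov conditions the eigenvalue estimators are jointly normal. Their covariance can be estimated up to an explicit nonnegative term, which is removable or negligible in our examples.
3. For Gaussian summands with any admissible covariance, a spike can be hidden at any point separated from the spectrum where $\rho\ge1+\delta$. Above the threshold, the variance in item 2 is locally minimax.

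Thus Gaussian noise is least favourable among all noise with the same covariance. We are not aware of earlier exact thresholds or efficiency bounds for generally correlated Gaussian noise. The $\sqrt p$ CLT down to the Kesten–Stigum threshold for bounded-degree block models also appears to be new.

The estimator is built from sums over distinct indices. Such sums were used for covariance spectra by Kong and Valiant (2017), and with logarithmic length by Hopkins and Steurer (2017). Our analysis avoids path counting. It bounds the mean square error of such a sum by the value of a polynomial at a *complex* Gaussian matrix. This is a version of the Segal–Bargmann isometry; Stefanski (1989) used complex noise for unbiased estimation. The complex matrix is then controlled by the intrinsic freeness theorem of Bandeira, Boedihardjo and van Handel (2023).

Section 2 states the results and Section 3 gives examples. Sections 4–7 and the Appendix contain the proofs.

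We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the operator, Frobenius and trace norms, and $|\cdot|$ for the Euclidean norm of a vector or tensor. A *flattening* of a tensor is the matrix obtained by dividing its indices into two nonempty groups. Constants $C,c>0$ do not depend on $p$.

## 2 The main results

We observe independent real symmetric $p\times p$ matrices $X_1,\dots,X_n$ with finite second moments. Their number and laws may depend on $p$, and $p\to\infty$. Put

$$X=(x_{ab})=\sum_tX_t,\quad M_t=EX_t,\quad \Delta_t=X_t-M_t,\quad M=EX=\sum_{i=1}^p\alpha_iv_iv_i^\top,$$

with $\alpha_1\ge\dots\ge\alpha_p$ and orthonormal $v_i$. The constants $L\ge1$, $\delta\in(0,1)$ and $K$ are fixed, and $V=(v_1,\dots,v_K)$.

### 2.1 Estimating the distant spikes

**Assumption 1.** $\|M\|\le L$ and $\|\sum_tM_t^2\|\le L/p$.

**Assumption 2.** $\operatorname{Var}(u^\top Xu')\le L/p$ for all unit vectors $u,u'$, and $\sum_{a,b,c,d}\operatorname{Cov}(x_{ab},x_{cd})^2\le L$.

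Assumption 2 is what we mean by mean-field. It holds if the covariance operator of $X$ has norm $O(1/p)$, but it also allows that operator to have eigenvalues of order one. The matrix $M$ may have full rank. Define

$$\mathcal S(B)=E(X-M)B(X-M),\qquad G(w)=\sum_{i>K}\frac{v_iv_i^\top}{w-\alpha_i}.$$

For $w>\alpha_{K+1}$, let $\rho(w)$ be the norm of the operator

$$B\longmapsto G(w)^{1/2}\,\mathcal S\big(G(w)^{1/2}BG(w)^{1/2}\big)\,G(w)^{1/2},\tag{2.1}$$

which is self-adjoint for the Frobenius inner product. The function $\rho$ is nonincreasing.

**Assumption 3.** $\alpha_K-\alpha_{K+1}\ge\delta$ and $\rho(\alpha_K)\le1-\delta$.

**Assumption 4.** $\alpha_i-\alpha_{i+1}\ge\delta$ for $i<K$.

Let $F$ be a polynomial in the entries of a matrix. Expand $F(\sum_tz_tX_t)$ in the scalars $z_t$, delete each monomial with a repeated variable, and set all $z_t=1$. Call the result $U[F]$. For example, $F(B)=\operatorname{tr}B^m$ gives the sum of $\operatorname{tr}X_{t_1}\cdots X_{t_m}$ over distinct $t_1,\dots,t_m$.

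Take an integer $k$ with $C_1\log p\le k\le\log^2p$, where $C_1=C_1(L,K,\delta)$ is sufficiently large. Let $F_j(B)$ be the $j$th elementary symmetric function of the eigenvalues of $(B+LI)^k$, with $F_0=1$. The estimator is

$$\hat\alpha_j=\big|U[F_j]/U[F_{j-1}]\big|^{1/k}-L.\tag{2.2}$$

A ratio with zero denominator is set to zero.

**Theorem 2.1.** *Under Assumptions 1–3, $\hat\alpha_j-\alpha_j\to0$ in probability for $j\le K$. If Assumption 4 also holds, then $\hat\alpha_j-\alpha_j=O_P(p^{-1/2})$.*

**Remark 1.** The theorem does not rely on outliers of $X$, and $\|X\|$ may diverge. For $k=\lceil C_1\log p\rceil$, an asymptotically equivalent estimator is computable in polynomial time (Section 8.2). The exponent can be large, and we make no claim of practical speed.

### 2.2 Limiting laws for the estimators

**Assumption 5.** Let $N=I+\sqrt p\,VV^\top$. For a fixed $s\in(2,3]$,

$$\sup_{|u|=1}\sum_tE|N\Delta_tu|^s\le L,\qquad \sup_{|u|=1}\max_tE|N\Delta_tu|^2\to0,\qquad \sum_tE\|N\Delta_tN\|_F^s=o(p^{s/2}).$$

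Write $G_i=G(\alpha_i)$ and $\mathcal G_{ij}(B)=G_iBG_j$. For $i,j\le K$ define $\sigma_{ij}=\sum_{m\ge1}\sigma_{ij}^{(m)}$, where

$$\sigma^{(1)}_{ij}=p\operatorname{Cov}(v_i^\top Xv_i,v_j^\top Xv_j),\qquad \sigma^{(m)}_{ij}=2p\,v_i^\top\big[(\mathcal S\mathcal G_{ij})^{m-1}\mathcal S(v_iv_j^\top)\big]v_j\quad(m\ge2).\tag{2.3}$$

The series converges geometrically. To estimate it, set

$$d_{ij}=\frac p{k^2}\Big(1-\frac{U[F_iF_j]}{U[F_i]U[F_j]}\Big),\qquad \hat\sigma_{ij}=(\hat\alpha_i+L)(\hat\alpha_j+L)(d_{ij}-d_{i-1,j}-d_{i,j-1}+d_{i-1,j-1}).$$

**Theorem 2.2.** *Suppose that Assumptions 1–5 hold. Along any subsequence on which $(\sigma_{ij})$ converges to a matrix $\Xi$,*

$$\sqrt p\,(\hat\alpha_1-\alpha_1,\dots,\hat\alpha_K-\alpha_K)\xrightarrow{D}\mathcal N(0,\Xi).$$

*Moreover, $\hat\sigma_{ij}=\sigma_{ij}+\tau_{ij}+o_P(1)$, where $\tau_{ij}=p\sum_t(v_i^\top M_tv_i)(v_j^\top M_tv_j)$.*

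**Remark 2.** The matrix $(\tau_{ij})$ is positive semidefinite. For identically distributed summands $\tau_{ij}=p\alpha_i\alpha_j/n$, which can be estimated and subtracted. In the examples of Section 3.1, $\tau_{ij}\to0$. In both cases, if $\Xi$ is nonsingular, one obtains asymptotically exact confidence regions and two-sample tests for the spikes.

### 2.3 Estimating the associated eigenvectors

Define

$$\Psi_j(B)=\sum_{m=1}^j(-1)^{m-1}F_{j-m}(B)(B+LI)^{mk},\qquad \hat P_j=\frac{U[\Psi_j]}{U[F_j]}-\frac{U[\Psi_{j-1}]}{U[F_{j-1}]},$$

where $U$ acts entrywise and $\Psi_0=0$.

**Theorem 2.3.** *Under Assumptions 1–4, for $j\le K$ and deterministic unit vectors $u,u'$,*

$$u^\top(\hat P_j-v_jv_j^\top)u'=O_P(p^{-1/2}),\qquad \sum_a(\hat P_j)_{aa}^2-\sum_av_{ja}^4=O_P(p^{-1/2}),\qquad\|\hat P_j\|_F=O_P(1).$$

In particular, for an independent standard Gaussian vector $g$, the vector $\hat v_j=\hat P_jg/|\hat P_jg|$ satisfies $1/|\hat v_j^\top v_j|=O_P(1)$.

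### 2.4 Optimality

Fix a covariance for $X$ that satisfies Assumption 2. Let $P_M$ be the law of $n\ge p$ i.i.d. Gaussian summands whose sum has mean $M$ and this covariance. In the next two theorems, estimators may use the covariance.

**Theorem 2.4.** *Let $\|M\|\le L$ and $K\ge0$, with $\alpha_0=\infty$. Suppose that $\alpha_{K+1}+\delta\le w\le\alpha_K-\delta$ and $\rho(w)\ge1+\delta$. For large $p$ there is a random symmetric matrix $H$ such that*

$$\|H\|_F\le C\ \text{ and }\ \alpha_{K+1}(M+H)=w\ \text{ almost surely},\qquad \chi^2\big(E_HP_{M+H},\,P_M\big)\le C.$$

*Consequently, an estimator of the $(K+1)$th eigenvalue that is consistent under $P_M$ has error at least $\delta/2$ under the mixture, with probability tending to one.*

**Theorem 2.5.** *Suppose that Assumptions 1–4 hold, $j\le K$ and $\sigma_{jj}\to\sigma^2>0$. For every estimator $\tilde\alpha$ and all $x,\varrho>0$,*

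$$\liminf_{p\to\infty}\sup_{\|H\|\le\varrho}P_{M+H}\big(\sqrt p\,|\tilde\alpha-\alpha_j(M+H)|>x\big)\ge P\big(|\mathcal N(0,\sigma^2)|>x\big).$$

**Remark 3.** Assumption 5 is automatic under $P_M$, and (2.3) is continuous in $M$ for the operator norm, uniformly in $p$. Hence (2.2), with $L$ enlarged if necessary, attains the bound of Theorem 2.5 as $\varrho\to0$. Optimality here is over all laws with the given covariance. For a particular non-Gaussian law one may do better; see Perry, Wein, Bandeira and Moitra (2018).

## 3 Examples

### 3.1 Independent entries and sparse graphs

Let the entries $x_{ab}$, $a\le b$, be independent, with $|Ex_{ab}|\le C/p$ and $S_{ab}=\operatorname{Var}x_{ab}\le C/p$. Take one summand for each entry. Assumptions 1 and 2 hold. This setting includes heavy-tailed noise, graphs of bounded average degree, and completion of an incoherent low-rank matrix from $O(p)$ entries.

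Suppose that $\alpha_K$ and $w$ exceed $\alpha_{K+1}$ by at least $\delta$. Since $\|M\|_F\le C$, both are bounded away from zero. The equation $Mv_j=\alpha_jv_j$ then gives $|v_{ja}|\le Cp^{-1/2}$. Iterating $wG=I-VV^\top+MG$ once gives $G_{ab}=w^{-1}1_{a=b}+O(1/p)$.

Up to an operator of norm $O(1/p)$, $\mathcal S$ applies the matrix $S$ to the diagonal of its argument and discards the other entries. Therefore $\rho(w)=\|S\|/w^2+O(1/p)$. Under Assumption 3, with $\circ$ the entrywise product,

$$\sigma_{ij}=2p\,(v_i\circ v_j)^\top S\Big(I-\frac S{\alpha_i\alpha_j}\Big)^{-1}(v_i\circ v_j)+o(1).$$

The columns of $N$ have bounded length, so Assumption 5 holds if $E|x_{ab}|^s\le C/p$.

For instance, take two equal communities, with edge probability $a/p$ within a community and $b/p$ between them, where $a>b>0$ are fixed. Put $d=(a+b)/2$ and $\mu=(a-b)/2$. Throughout the Kesten–Stigum region $\mu^2>d$,

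$$\sqrt p\,(\hat\alpha_2-\mu)\xrightarrow{D}\mathcal N\Big(0,\frac{2d\mu^2}{\mu^2-d}\Big).$$

### 3.2 Covariance matrices with dependent and missing coordinates

Take $n$ independent copies of a centred vector $y$ with covariance $\Sigma$ and $\sup_{|u|=1}E(u^\top y)^4\le C$. Each coordinate is observed independently with a known probability $\pi$, where $p\le Cn\pi^2$. Let $1+\xi_a$ be the indicator of observing coordinate $a$, divided by $\pi$. The usual inverse-probability estimator of $\Sigma$ is a sum of $n$ copies of

$$\frac1n\Big(yy^\top+\sum_a\xi_aY_a+\sum_{a<b}\xi_a\xi_b\,y_ay_b(e_ae_b^\top+e_be_a^\top)\Big),$$

where $Y_a$ keeps only row and column $a$ of $yy^\top$.

The displayed terms are uncorrelated, and $E\xi_a^2\le1/\pi$. Hölder's inequality gives $\operatorname{Var}(u^\top Xu')\le C/(n\pi^2)$. For an independent copy $y'$ it also gives $E(y^\top y')^4\le Cp^2$ and $\sum_{a,b}E\langle Y_a,Y_b'\rangle^2\le Cp^2$. So the covariance operator has Hilbert–Schmidt norm at most $Cp/(n\pi^2)$.

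Assumptions 1 and 2 therefore hold with arbitrary dependence between coordinates, even if $\pi\to0$. If $\pi$ is bounded below and $\sup_{|u|=1}E|u^\top y|^{2s}\le C$, then $|N\Delta_tu|$ and $\|N\Delta_tN\|_F$ have $L^s$ norms $O(\sqrt p/n)$ and $O(p/n)$. Assumption 5 follows. For the sample eigenvalues themselves under missing observations, see Cheng, Li, Yin and Zhang (2026).

Finally, take $\pi=1$, $p\asymp n$ and $y=\Gamma q$, where $q$ has i.i.d. standardized entries with fourth moment $\gamma_4$. Then $\mathcal S(B)=n^{-1}\operatorname{tr}(\Sigma B)\Sigma$, up to an operator of norm $O(1/n)$. Hence

$$\rho(w)=\frac1n\sum_{i>K}\frac{\alpha_i^2}{(w-\alpha_i)^2}+o(1)=1-\psi'(w)+o(1).$$

With $u_j=\alpha_j^{-1/2}\Gamma^\top v_j$, formula (2.3) becomes

$$\frac np\sigma_{ij}=(\gamma_4-3)\alpha_i\alpha_j\sum_au_{ia}^2u_{ja}^2+1_{i=j}\frac{2\alpha_j^2}{\psi'(\alpha_j)}+o(1).$$

This is the covariance obtained by applying $\psi^{-1}$ in the CLT of Zhang et al. (2022). In their model, not knowing the model costs nothing asymptotically.

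## 4 Proof of Theorems 2.1 and 2.3

We first collect some elementary bounds. Let $\mathcal C$ be the covariance operator of $X$. Any covariance operator dominated by $4\mathcal C$ can be written as $\sum_lA_l\otimes A_l$, with real symmetric $A_l$ that are orthogonal for the Frobenius product. Put $A(\zeta)=\sum\zeta_lA_l$ and $J=\{l:\|A_l\|_F^2>p^{-1/3}\}$.

Assumption 2 gives $\sum_l(u^\top A_lu')^2\le4L/p$ and $\sum_l\|A_l\|_F^4\le16L$. Hence, for complex $\zeta$ and $B$,

$$\|A(\zeta)\|\le Cp^{-1/2}|\zeta|,\qquad\Big\|\sum_lA_lBA_l\Big\|\le Cp^{-1}\|B\|_{\rm tr}\le Cp^{-1/2}\|B\|_F,\tag{4.1}$$

$$|J|\le Cp^{2/3},\qquad\sum_{l\in J}\|A_l\|^2\le Cp^{-1/3},\qquad\Big\|\sum_{l\notin J}\zeta_lA_l\Big\|_F\le p^{-1/6}|\zeta|.\tag{4.2}$$

In particular, $\mathcal S$ is bounded for both the operator norm and the Frobenius norm. For a standard real or complex Gaussian $\zeta$, a net on the sphere gives

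$$P(\|A(\zeta)\|>C+x)\le e^{-p(1+cx^2)}.\tag{4.3}$$

We also use the matrix Hoeffding inequality (Tropp, 2012): independent centred symmetric matrices with $Y_t^2\preceq B_t^2$, where $B_t$ is deterministic, satisfy $P(\|\sum Y_t\|\ge x)\le2p\exp(-x^2/(8\|\sum B_t^2\|))$.

The matrices $G(w)$ commute, and $G(\alpha_K-x)\preceq\frac\delta{\delta-x}G(\alpha_K)$ for $0\le x<\delta$. We can therefore fix $\delta_1\in(0,\delta/6)$ such that $r=\alpha_K-3\delta_1$ satisfies $\rho(r)\le1-\delta/2$. Fix $R\ge4$ so large that $\kappa=(1-2/R)^{-2}$ satisfies $\kappa(1-\delta/2)\le1-\delta/4$. Put $\theta=(1-\delta/4)^{1/4}$.

### 4.1 Comparison with a complex Gaussian matrix

Let $\phi_t$ be i.i.d. angles with density $(1+2R^{-1}\cos\phi)/2\pi$. Set $\varepsilon_t=Re^{\mathrm i\phi_t}$ and $\omega_t=(1+2R^{-1}\cos\phi_t)^{-1}$. For integers $a\ge0$ and $b\in\{0,1\}$, direct integration gives

$$E\,\varepsilon_t^a\omega_t^b=1_{a+b\le1}.\tag{4.4}$$

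Let $W_t,W_t'$ be independent centred Gaussian matrices with the covariance of $X_t$, and let $Z_t=(W_t+\mathrm iW_t')/\sqrt2$. Define

$$D=\sum_t(\varepsilon_t-1)M_t,\qquad Z=\sum_t\omega_tZ_t,\qquad H=D+Z.$$

For a polynomial in the entries of $Z_1,\dots,Z_n$, let $\Pi$ keep the terms of degree at most one in each $Z_t$.

**Lemma 4.1.** *Let $F$ be a polynomial. Let $f$ be a polynomial in $Z_1,\dots,Z_n$ whose coefficients are bounded functions of $\varepsilon$. Then*

$$\big\|U[F]-(\Pi E_\varepsilon f)(\Delta_1,\dots,\Delta_n)\big\|_{L^2}\le\|F(M+H)-f\|_{L^2}.$$

*Proof.* Expand $F(M+H)=F(\sum_t(\varepsilon_tM_t+\omega_tZ_t))$. By (4.4), $\Pi E_\varepsilon$ keeps exactly the terms of total degree at most one in each pair $(M_t,Z_t)$. Thus $\Pi E_\varepsilon F(M+H)$, evaluated at $Z_t=\Delta_t$, equals $U[F]$.

A polynomial that is affine in each argument has the same $L^2$ norm at $(\Delta_t)$ as at $(Z_t)$. Indeed, terms using different sets of indices are orthogonal, and the norm of each term depends only on the covariances.

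Finally, $E_\varepsilon$ is a contraction by Jensen's inequality. So is $\Pi$, because invariance under $Z_t\mapsto e^{\mathrm i\phi}Z_t$ makes different multidegrees orthogonal. ∎

From here to the end of Section 5, and in the Appendix, we absorb the shift. We write $M,\alpha_i,\hat\alpha_i,r$ for $M+LI,\alpha_i+L,\hat\alpha_i+L,r+L$, and leave $M_t$ and $H$ unchanged. Thus $M\succeq0$, and $F_j(B)$ is formed from $B^k$.

Let $\Omega$ be the event that $\|D\|\le p^{-1/3}$ and

$$\|Z\|\le C_0,\qquad\|(I-zG(w)Z)^{-1}\|\le C_0\quad\text{for all complex }|z|\le1/\theta,\ |w|\ge r.\tag{4.5}$$

**Lemma 4.2.** *For a large constant $C_0$, and conditionally on any value of $\varepsilon$, (4.5) holds with probability at least $1-Ce^{-\sqrt p}$.*

The proof is in the Appendix. Together with the matrix Hoeffding inequality and Assumption 1, the lemma gives $P(\Omega^c)\le Ce^{-cp^{1/3}}$.

### 4.2 The spectrum of $M+H$

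On $\Omega$, the inverse bound in (4.5) also holds for $H$, with constant $2C_0$. Cauchy's formula in $z$ then gives

$$\|(G(w)H)^m\|\le C\theta^m\qquad(m\ge0,\ |w|\ge r).\tag{4.6}$$

Fix $\varepsilon$ with $\|D\|\le p^{-1/3}$. Suppose that a polynomial $f(Z)$ is $\ell$-Lipschitz for the operator norm on the set (4.5). Then, for $q\ge2$,

$$\|(f(Z)-f(0))1_\Omega\|_{L^q}\le C\ell\sqrt{q/p}.\tag{4.7}$$

To see this, extend the real and imaginary parts of $f$ from that set to global $\ell$-Lipschitz functions. By (4.1) and Gaussian concentration, the extension is within $C\ell\sqrt{q/p}$ of its mean in $L^q$. The set (4.5) is invariant under $Z\mapsto e^{\mathrm i\phi}Z$, so $E(f(Z)-f(0))1_\Omega=0$. This places the mean within $C\ell p^{-1/2}$ of $f(0)$.

Apply (4.7) to $f(Z)=u^\top H(GH)^{m-1}u'$, where $G=G(w)$ and $u,u'$ are complex unit vectors. Both $G$ and $H$ are symmetric, so telescoping and (4.6) give $\ell\le Cm\theta^m$. For $m\ge2$ we have $|f(0)|\le(Cp^{-1/3})^m$. For $m=1$, $f(0)=u^\top Du'$ is sub-Gaussian at scale $p^{-1/2}$ by Assumption 1. Hence, unconditionally,

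$$\big\|u^\top H(GH)^{m-1}u'\,1_\Omega\big\|_{L^q}\le Cm\theta^m\sqrt{q/p}.\tag{4.8}$$

Let $\Lambda=\operatorname{diag}(\alpha_1,\dots,\alpha_K)$, and put

$$Q(w)=\sum_{m\ge1}V^\top H(GH)^{m-1}V,\qquad\Theta(w)=\sum_{m\ge1}(GH)^mV.$$

On $\Omega$ and for $|w|\ge r$, the compression of $w-M-H$ to the complement of $V$ is invertible. Its Schur complement is $w-\Lambda-Q$, and

$$(w-M-H)^{-1}=\sum_{m\ge0}(GH)^mG+(V+\Theta)(w-\Lambda-Q)^{-1}(V+\Theta)^\top.\tag{4.9}$$

Let $\eta$ and $\eta_u$ be the suprema over $|w|\ge r+\delta_1$ of $\|Q\|+\|Q'\|$ and $|u^\top\Theta|$, respectively. The functions $Q$ and $\Theta$ are holomorphic for $|w|>r$, including at infinity. These suprema are therefore bounded by constants times integrals over $|w|=r$, and (4.8) gives

$$\|\eta1_\Omega\|_{L^q}+\|\eta_u1_\Omega\|_{L^q}\le C\sqrt{q/p}.\tag{4.10}$$

The event $\Omega'=\Omega\cap\{\eta\le p^{-1/3}\}$ thus has probability at least $1-Ce^{-cp^{1/3}}$. Every polynomial used below is bounded by $e^{Ck}(1+\|D\|+\|Z\|)^{Ck}$. By (4.3), matrix Hoeffding and $k\le\log^2p$, its $L^4$ norm off $\Omega'$ is $O(p^{-2})$. We may therefore compute on $\Omega'$.

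For $0\le x\le1$, every zero of $\det(w-\Lambda-xQ(w))$ in $|w|\ge r+\delta_1$ lies within $\eta$ of some $\alpha_i$. By the argument principle, $M+H$ has exactly $K$ eigenvalues in this region. They can be labelled so that $|\lambda_i-\alpha_i|\le4K\eta$. All other eigenvalues have modulus less than $\alpha_K-2\delta_1$. Under Assumption 4, a further Schur complement on coordinate $i$ gives

$$\lambda_i=\alpha_i+Q_{ii}(\alpha_i)+O(\eta^2).\tag{4.11}$$

### 4.3 Proof of Theorem 2.1

Put $b_j=(\alpha_1\cdots\alpha_j)^k$. The sum defining $F_j(M+H)$ has at most $p^j$ terms. A term containing an eigenvalue other than $\lambda_1,\dots,\lambda_K$ has modulus at most $Cb_j(1-c)^k$. For large $C_1$, such terms total $O(p^{-2}b_j)$. It follows that

$$\|F_j(M+H)-F_j(M)\|_{L^2}\le Ckp^{-1/2}b_j,\qquad b_j\le F_j(M)\le Cb_j.$$

By Lemma 4.1, $U[F_j]/b_j\in[1/2,2C]$ with probability tending to one. Taking $k$th roots proves consistency.

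Now impose Assumption 4, and define the polynomials

$$\Phi_j=\frac{\alpha_j\sqrt p}k\Big(\frac{F_j}{b_j}-\frac{F_{j-1}}{b_{j-1}}\Big),\qquad h_{jm}(B)=\sqrt p\,v_j^\top B(G_jB)^{m-1}v_j.$$

We have $F_j(M+H)/b_j=\prod_{i\le j}(\lambda_i/\alpha_i)^k+O(p^{-2})$. By (4.11),

$$\Phi_j(M+H)=\sum_{m\ge1}h_{jm}(H)+O(k\sqrt p\,\eta^2+p^{-1})\quad\text{on }\Omega'.\tag{4.12}$$

Thus $\|\Phi_j(M+H)\|_{L^4}\le C$ by (4.8) and (4.10). Lemma 4.1 shows that $U[\Phi_j]$ and $U[\Phi_i\Phi_j]$ are bounded in $L^2$. In particular, $U[F_j]/b_j=1+O_P(kp^{-1/2})$. Expanding the $k$th root in (2.2) gives

$$\sqrt p\,(\hat\alpha_j-\alpha_j)=U[\Phi_j]+o_P(1),\tag{4.13}$$

which proves the rate. ∎

### 4.4 Proof of Theorem 2.3

Let $P_i$ be the spectral projection of $M+H$ at $\lambda_i$. Integrate (4.9) over $|w-\alpha_i|=\delta_1$. This gives $\|P_i\|\le C$ and

$$|u^\top(P_i-v_iv_i^\top)u'|\le C\big(\eta|V^\top u||V^\top u'|+\eta_u|V^\top u'|+\eta_{u'}|V^\top u|+\eta_u\eta_{u'}\big).$$

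On the range of $P_i$, the matrix $\Psi_j(M+H)$ acts as the sum of those terms of $F_j(M+H)$ that contain $\lambda_i^k$. This sum equals $1_{i\le j}F_j(M+H)+O(p^{-2}b_j)$. The rest of $\Psi_j(M+H)$ is a contour integral over $|w|=r+\delta_1$, where (4.9) is bounded. Its norm is at most $C\sum_{m\le j}b_{j-m}(r+\delta_1)^{mk}=O(p^{-2}b_j)$.

Lemma 4.1 and (4.10) now yield

$$b_j^{-1}\Big\|u^\top\Big(U[\Psi_j]-U[F_j]\sum_{i\le j}v_iv_i^\top\Big)u'\Big\|_{L^2}\le C\Big(\frac{|V^\top u|+|V^\top u'|}{\sqrt p}+\frac1p\Big).$$

The first assertion follows. Next square this bound and sum over coordinate vectors, using $\sum_a|V^\top e_a|^2=K$. The diagonal of $\hat P_j-v_jv_j^\top$ then has Euclidean norm $O_P(p^{-1/2})$, and the whole matrix has Frobenius norm $O_P(1)$. These give the other two assertions. ∎

## 5 Proof of Theorem 2.2

We use Theorem 2.2 of Chatterjee (2009). If $g$ is a standard Gaussian vector and $f$ is a $C^2$ function with $Ef(g)^4<\infty$, then the total variation distance from $f(g)$ to the normal law with the same mean and variance is at most

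$$2\sqrt5\,\big(E|\nabla f|^4\big)^{1/4}\big(E\|\nabla^2f\|^4\big)^{1/4}\big/\operatorname{Var}f(g).\tag{5.1}$$

### 5.1 Gaussian chains

Let $A$ be any linear map such that $A(g)$ has covariance $\mathcal C$. Define the tensors

$$T_{jm}(x_1,\dots,x_m)=\sqrt p\,v_j^\top A(x_1)G_jA(x_2)\cdots G_jA(x_m)v_j.$$

Write $I_m(T)$ for the Wick polynomial in $g$ with coefficient tensor $T$. Then $EI_m(T)I_m(T')=\sum_\pi\langle T,T'\circ\pi\rangle$, where $\pi$ runs over the permutations of the arguments. Put $S_{jm}(g)=I_m(T_{jm})$.

**Lemma 5.1.** *Under Assumptions 1–4, the following hold for each fixed $m$.*

*(a) $|T_{jm}|\le C$, and every flattening of $T_{jm}$ has operator norm $o(1)$.*

*(b) $ES_{im}S_{jm}=\sigma_{ij}^{(m)}+o(1)$.*

*(c) $E|\nabla S_{jm}|^4\le C$ and $E\|\nabla^2S_{jm}\|^4\le Cp^{-2}$.*

*In addition, $|\sigma^{(m)}_{ij}|\le C(1-\delta)^m$ uniformly in $m$.*

*Proof.* Rotate $g$ so that the $A_l$ are orthogonal. Summing over indices gives

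$$\langle T_{im},T_{jm}\rangle=p\,v_i^\top[(\mathcal S\mathcal G_{ij})^{m-1}\mathcal S(v_iv_j^\top)]v_j.\tag{5.2}$$

By (4.1), $\mathcal S(v_iv_j^\top)$ has operator norm $O(1/p)$ and Frobenius norm $O(p^{-1/2})$. Each $G_i$ is $G_K$ times a commuting contraction. For $m\ge2$, (5.2) is therefore at most $C\rho(\alpha_K)^{m-2}$ in modulus. For $m=1$ it is bounded by Assumption 2. This proves the last assertion and the bound on $|T_{jm}|$. Part (b) is immediate for $m=1$.

Let $m\ge2$, and obtain $\bar T_{jm}$ by deleting the entries with an index in $J$. Restricting one index to $J$ replaces one $\mathcal S$ in (5.2) by a map of norm $O(p^{-1/3})$ for the operator norm. Since $T_{jm}$ is invariant under reversal, we may assume that this is not the map acting on $v_jv_j^\top$. Hence $|T_{jm}-\bar T_{jm}|\to0$.

A flattening of $\bar T_{jm}$ divides the chain at $\nu\ge1$ cuts into runs, which belong alternately to its two groups.

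- A run of length $a$ at an end defines the map $x_1\otimes\dots\otimes x_a\mapsto A(x_1)G_j\cdots A(x_a)v_j$. Its norm is $O(p^{-1/2})$.
- An interior run defines the analogous map into matrices with the Frobenius norm. Its norm is $O(p^{-1/6})$.

For runs of length one these bounds are (4.1) and (4.2). Each further factor acts through $x\otimes y\mapsto A(x)G_jy$, whose norm is at most $\|\mathcal S(I)\|^{1/2}\|G_j\|$.

The flattening pairs the tensor product of the maps of one group with that of the other, through $\sqrt p\,G_j^{\otimes\nu}$. Its norm is therefore at most

$$Cp^{-1/2-(\nu-1)/6}.$$

This proves (a). When $\nu=1$ the rank is at most $p$, so the trace norm is $O(\sqrt p)$.

If $\pi$ is neither the identity nor the reversal, it sends some proper initial segment to a set with at least two cuts. Flatten along that segment. Duality of the trace and operator norms gives $\langle\bar T_{im},\bar T_{jm}\circ\pi\rangle=O(p^{-1/6})$. The other two permutations each contribute (5.2). This proves (b).

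Finally, $S_{jm}(g)=E_{g'}h_{jm}(A(g+\mathrm ig'))$, where $g'$ is an independent copy of $g$. Differentiating and using (4.1) and (4.3) proves (c). ∎

### 5.2 Reduction to bounded degree

Fix $m_0$ and put $h_j=\sum_{m\le m_0}h_{jm}$. Call an error *negligible* if it tends to zero when $p\to\infty$ and then $m_0\to\infty$.

For fixed $m\ge2$, the polynomial $h_{jm}(D+Z)-h_{jm}(Z)$ has Lipschitz constant $O(p^{1/6})$ on $\Omega$, and value $O(p^{-1/6})$ at $Z=0$. By (4.7), (4.8) and (4.12), $\Phi_j(M+H)-f_j$ is negligible in $L^4$, where

$$f_j=h_{j1}(D)+h_j(Z).$$

Evaluating $\Pi E_\varepsilon f_j$ at $(\Delta_t)$ gives

$$Y_j=\sqrt p\sum_{m\le m_0}\ \sum_{t_1,\dots,t_m\text{ distinct}}v_j^\top\Delta_{t_1}G_j\cdots G_j\Delta_{t_m}v_j.$$

Let $Y_{j,\mathcal I}$ collect the terms with index set $\mathcal I$, and let $Y_j^{(t)}$ collect those that contain $t$. Put

$$Y_i\diamond Y_j=\sum_{\mathcal I\cap\mathcal I'=\emptyset}Y_{i,\mathcal I}Y_{j,\mathcal I'}.$$

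By (4.4), $E(\varepsilon_t-1)^2=E\omega_t(\varepsilon_t-1)=-1$. Thus $\Pi E_\varepsilon(f_if_j)$, evaluated at $(\Delta_t)$, equals $Y_i\diamond Y_j-\tau_{ij}$ minus two cross terms of the form $\sum_{\mathcal I}Y_{j,\mathcal I}\sum_{t\in \mathcal I}h_{i1}(M_t)$. Since $\sum_th_{i1}(M_t)^2\le L$, such a term has second moment at most $m_0L\max_tE(Y_j^{(t)})^2$. This tends to zero by (5.5) below.

Lemma 4.1 now shows that

$$U[\Phi_j]-Y_j\quad\text{and}\quad U[\Phi_i\Phi_j]-Y_i\diamond Y_j+\tau_{ij}\quad\text{are negligible in }L^2.\tag{5.3}$$

### 5.3 Replacement by Gaussian summands

We use Lindeberg's method for multilinear polynomials, as in Mossel, O'Donnell and Oleszkiewicz (2010). Gaussian moments are equivalent, so Assumption 5 survives, with a larger constant, when any of the $\Delta_t$ are replaced by $W_t$. The following bounds apply to all such mixed sequences.

Let $B_1,B_2,\dots$ be sums of the $\Delta_t$ over disjoint sets. Put $y_0=v_j$ and $y_a=G_jB_ay_{a-1}$. We claim that

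$$\|u^\top y_a\|_{L^s}\le C_ap^{-1/2}|Nu|\quad\text{for all }u.\tag{5.4}$$

This is clear for $a=0$. If it holds for $a-1$, then summing over coordinates gives $E|y_{a-1}|^s\le C$. Rosenthal's inequality, conditionally on $y_{a-1}$, then gives

$$E|u^\top B_ay_{a-1}|^s\le Cp^{-s/2}\Big(|u|^s+\sum_tE|N\Delta_tu|^s\Big)\le Cp^{-s/2}|u|^s.$$

This proves (5.4). It also bounds a complete chain $\sqrt p\,v_j^\top B_ay_{a-1}$ in $L^s$. For independent vectors $y,y'$ satisfying (5.4), two applications of that bound give $\|y^\top By'\|_{L^s}\le Cp^{-1}\|NBN\|_F$.

A sum over $m$ distinct indices equals $m^m$ times the average, over uniform colourings with $m$ colours, of the sum in which the $a$th index has colour $a$. For a fixed colouring the factors are independent. By Jensen's inequality, the part $\mathbf Y^{(t)}$ of the vector $\mathbf Y=(Y_j,\,Y_i\diamond Y_j)_{i,j}$ that involves $t$ satisfies

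$$\sum_tE|\mathbf Y^{(t)}|^s\le Cp^{-s/2}\sum_tE\|N\Delta_tN\|_F^s\to0,\tag{5.5}$$

with the first inequality holding term by term.

Replace $\Delta_t$ by $W_t$ one index at a time, and expand a test function with three bounded derivatives to second order. The linear and quadratic terms match in expectation, and the remainders are summed by (5.5). Thus $\mathbf Y$ has the same subsequential limit laws as its Gaussian version.

### 5.4 Conclusion

Generate each $W_t$ from its own block of coordinates of $g$, and let $A(g)=\sum_tW_t$. Then the Gaussian version of $Y_j$ is $\sum_{m\le m_0}I_m(T^\circ_{jm})$, where $T^\circ_{jm}$ omits the entries with two indices in one block.

To bound the omitted part, fix the two positions. Its squared norm is $p\sum_tE(y^\top W_tBW_t'y')^2$, where $y,B,y'$ are pieces of the chain built from independent copies of $A(g)$. We have $Eyy^\top\preceq Cp^{-1}N^2$, the same bound for $y'$, and $E\|B\|^2\le C$. With $\Upsilon_t=E\Delta_tN^2\Delta_t$, the squared norm is at most

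$$Cp^{-1}\max_t\|\Upsilon_t\|\sum_t\operatorname{tr}\Upsilon_t\le C\max_t\|\Upsilon_t\|\to0.$$

Here we used $\sum_t\operatorname{tr}\Upsilon_t=\operatorname{tr}N^2\mathcal S(I)\le Cp$ and Assumption 5.

Hence $Y_j-\sum_{m\le m_0}S_{jm}\to0$ in $L^2$. Lemma 5.1 and (5.1), applied to linear combinations, show that $(Y_j)$ is asymptotically normal with covariance $\sum_{m\le m_0}\sigma^{(m)}_{ij}$. Together with (4.13) and (5.3), this proves the CLT.

Next expand $Y_iY_j$ by the product formula for Wick polynomials. There are three kinds of terms.

- The complete contractions give $EY_iY_j$.
- Every other nonempty contraction tends to zero in $L^2$, by Lemma 5.1(a) applied to the longer tensor.
- The uncontracted terms give $Y_i\diamond Y_j$, apart from the entries in which both tensors use one block $t$.

The part of either tensor that uses block $t$ has squared norm at most $Cp^{-1}E\|N\Delta_tN\|_F^2$, which is $o(1)$ uniformly in $t$. These squared norms have a bounded sum, so the exceptional entries contribute $o(1)$ in $L^2$. Therefore

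$$Y_iY_j-Y_i\diamond Y_j=\sum_{m\le m_0}\sigma^{(m)}_{ij}+o_P(1).$$

By Section 5.3 this also holds for the original summands.

Finally, the form $(F,F')\mapsto U[F]U[F']-U[FF']$ is bilinear and vanishes when either argument is constant. Since $U[F_j]/b_j\to1$ in probability, the definition of $\hat\sigma_{ij}$ gives

$$\hat\sigma_{ij}=U[\Phi_i]U[\Phi_j]-U[\Phi_i\Phi_j]+o_P(1).$$

Now (5.3) completes the proof. ∎

## 6 Proof of Theorem 2.4

We use the second moment method, as in Perry et al. (2018), with a prior adapted to the covariance.

Diagonalize $\mathcal C=\sum A_l\otimes A_l$. Write $G=G(w)$, $\rho=\rho(w)\le C$, $\tilde A_l=G^{1/2}A_lG^{1/2}$ and $\gamma=\rho^{-3/4}$. All sums over $l$ in this section exclude $J$. For a standard Gaussian $g\in\mathbb R^p$, set

$$h_l=\tfrac\gamma2(g^\top\tilde A_lg-\operatorname{tr}\tilde A_l),\qquad H_0=\sum_lh_lA_l,\qquad\tilde H=G^{1/2}H_0G^{1/2}.$$

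We have $Eh_lh_{l'}=\frac{\gamma^2}2\langle\tilde A_l,\tilde A_{l'}\rangle$. By (4.2), this covariance matrix has norm $O(p^{-1/3})$. Consequently,

$$E\|H_0\|_F^2\le C\sum_l\|A_l\|_F^4\le C,\qquad E\|H_0V\|_F^2\le Cp^{-1/3}.\tag{6.1}$$

**Lemma 6.1.** $\lambda_{\max}(\tilde H)=\gamma\rho+o_P(1)$.

*Proof.* The self-adjoint operator $B\mapsto\sum\tilde A_lB\tilde A_l$ has bounded Hilbert–Schmidt norm. By (4.2), its operator norm is $\rho+o(1)$. The trace of each of its powers is a sum of squares, so its norm is its largest eigenvalue.

Fix $\epsilon\in(0,1)$. Let $\rho_i$ be the eigenvalues of modulus greater than $\epsilon$, with orthonormal eigenmatrices $B_i$. There are at most $C\epsilon^{-2}$ of them, and $\|B_i\|\le C\epsilon^{-1}p^{-1/2}$ by (4.1). Define

$$T_{abcd}=\sum_l(\tilde A_l)_{ab}(\tilde A_l)_{cd}-\sum_i\rho_i(B_i)_{ac}(B_i)_{bd}-\sum_i\rho_i(B_i)_{ad}(B_i)_{bc}.$$

Then $|T|\le C$ uniformly in $\epsilon$. Every flattening of $T$ has norm at most $\epsilon+o(1)$, for the following reasons.

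- For $ac\,|\,bd$, the first two sums together have norm at most $\epsilon$. The third has norm at most $\sum|\rho_i|\|B_i\|^2=o(1)$. The case $ad\,|\,bc$ is symmetric.
- For $ab\,|\,cd$ and the flattenings that isolate one index, the first sum has norm $O(p^{-1/6})$ by (4.1) and (4.2). The other two have norm at most $\sum|\rho_i|\|B_i\|=o(1)$.

Let $H'_{ab}=\sum_{c,d}T_{abcd}(g_cg_d-1_{c=d})$. By Wick's formula, $E\operatorname{tr}H'^4$ is a sum of boundedly many contractions of four copies of $T$. Each runs along a connected, loopless, 4-regular multigraph on four vertices.

In such a graph, opposite pairs of vertices are joined by equally many edges. The vertices therefore split into two pairs, each joined by two or three edges. Contracting either pair gives a tensor of norm at most $(\epsilon+o(1))|T|$. By Cauchy–Schwarz, $E\|H'\|^4\le C\epsilon^2+o(1)$.

By construction,

$$\tilde H=\gamma\sum_i\rho_i\big(B_igg^\top B_i^\top-B_iB_i^\top\big)+\tfrac\gamma2H'.$$

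Here $\|B_iB_i^\top\|\to0$. The vectors $B_ig$ are asymptotically orthonormal, since $\operatorname{Var}(g^\top B_i^\top B_jg)\le2\|B_i\|^2\to0$. Letting $\epsilon\to0$ proves the lemma. ∎

By (6.1) and Lemma 6.1, the event

$$\mathcal E=\big\{\|H_0\|_F\le C,\ \|H_0V\|\le p^{-1/12},\ \rho^{1/8}\le\lambda_{\max}(\tilde H)\le\rho^{1/2}\big\}$$

has probability at least $1/2$ for large $C$ and $p$.

On $\mathcal E$, let $e$ be a top unit eigenvector of $\tilde H$, and put $u=G^{1/2}e$. Then $V^\top u=0$ and

$$u^\top(M+H_0-w)u\ge\rho^{1/8}-1\ge c|u|^2.$$

Since $\alpha_K\ge w+\delta$ and $\|H_0V\|\to0$, the matrix $M+H_0-w$ is positive definite on the span of $v_1,\dots,v_K,u$. Thus $\alpha_{K+1}(M+H_0)>w>\alpha_{K+1}(M)$.

Let $x(g)\in(0,1)$ be the smallest positive number with $\alpha_{K+1}(M+x(g)H_0)=w$. Take $H=x(g)H_0$, with $g$ conditioned on $\mathcal E$.

The sum $X$ is sufficient, and $H$ shifts its standard Gaussian coordinates by $x(g)h$. Let $h'$ be built from an independent copy $g'$. The usual formula for a Gaussian mixture gives

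$$1+\chi^2=E\big[e^{x(g)x(g')\langle h,h'\rangle}\,\big|\,g,g'\in\mathcal E\big]\le1+4E\big[1_{\mathcal E}(g)e^{\langle h,h'\rangle}\big].$$

Now $\langle h,h'\rangle=\frac\gamma2(g'^\top\tilde Hg'-\operatorname{tr}\tilde H)$. On $\mathcal E$ we have $\gamma\lambda_{\max}(\tilde H)\le(1+\delta)^{-1/4}$, so

$$E_{g'}e^{\langle h,h'\rangle}=\det(I-\gamma\tilde H)^{-1/2}e^{-\gamma\operatorname{tr}\tilde H/2}\le e^{C\|\tilde H\|_F^2}\le C.$$

This bounds $\chi^2$. By Cauchy–Schwarz, events of vanishing $P_M$-probability also have vanishing probability under the mixture. A consistent estimator therefore stays near $\alpha_{K+1}(M)\le w-\delta$. ∎

## 7 Proof of Theorem 2.5

The idea is to perturb $M$ by a small multiple of the noise, and then tilt this prior along the polynomials of Lemma 5.1. We work along a subsequence that attains the lower limit, and pass to further subsequences so that all covariances below converge.

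Fix a large $m_0$. Write $S_m=S_{jm}$ and $\varsigma=\lim\sum_{m\le m_0}ES_m^2>0$. By Lemma 5.1, $\varsigma\to\sigma^2$ as $m_0\to\infty$. Constants in this section may depend on $m_0$.

For a small $\epsilon>0$, take $W=A(g)$, $H=\epsilon W$ and $X=M+A(\epsilon g+g')$. We may give the statistician the standard Gaussian vector $y=(\epsilon g+g')/\sqrt{1+\epsilon^2}$. Put $\epsilon'=\epsilon/\sqrt{1+\epsilon^2}$ and

$$\xi=\sum_{m\le m_0}\epsilon'^{-m}S_m(g),\qquad S=E(\xi\mid y)=\sum_{m\le m_0}S_m(y).$$

The last identity is Mehler's formula. Let $\xi'$ be a copy of $\xi$ that is conditionally independent given $y$.

Let $\mathcal A=\{\|W\|\le C\}$, with $C$ from (4.3). Choose a smooth compactly supported function $\chi$ with $\chi(x)=x$ on $[-C,C]$. Let $\varphi$ be $\sqrt p\,\alpha_j(M+\epsilon\chi(W))$ minus its mean.

**Joint normality.** By Fourier inversion, the first two derivatives of $W\mapsto\chi(W)$ are bounded for the operator norm. The same is true of a separated eigenvalue. Hence (4.1) gives $|\nabla\varphi|\le C\epsilon$ and $\|\nabla^2\varphi\|\le Cp^{-1/2}$. By (5.1) and Lemma 5.1(c), the vector $(\varphi,\xi,\xi',S)$ is asymptotically normal. The Poincaré inequality gives $\operatorname{Var}\varphi\le C\epsilon^2$.

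**The covariance of $\varphi$ and $\xi$.** The eigenvalue near $\alpha_j$ is bounded and holomorphic on a complex ball of fixed radius around $M$. On $\mathcal A$ we can therefore write

$$\alpha_j(M+\epsilon W)=\alpha_j+\sum_{m\ge1}\epsilon^m\lambda^{[m]}(W),$$

where $\lambda^{[m]}$ is a homogeneous polynomial of degree $m$. By Cauchy's estimates, its size and Lipschitz constant on $\mathcal A$ are at most $C^m$. Gaussian concentration then bounds the standard deviation of $\sqrt p\,\lambda^{[m]}1_{\mathcal A}$ by $C^m$.

Solve $\det(w-\Lambda-Q(w))=0$ as a power series in $W$. This expresses $\lambda^{[m]}$ as $p^{-1/2}h_{jm}$ plus finitely many products, with bounded coefficients, of at least two chains $v_i^\top WG_j^{a_1}W\cdots Wv_{i'}$. As in (5.2), each chain has tensor norm $O(p^{-1/2})$. So the $m$th chaos component of $\sqrt p\,\lambda^{[m]}$ is $S_m+o(1)$ in $L^2$.

Polynomials of degree less than $m$ are orthogonal to $S_m$, and $\mathcal A^c$ has exponentially small probability. It follows that $\operatorname{Cov}(\varphi,S_m(g))=\epsilon^m(ES_m^2+O(\epsilon))+o(1)$. Therefore

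$$\lim\operatorname{Cov}(\varphi,\xi)=\varsigma+O(\epsilon).\tag{7.1}$$

**A one-dimensional problem.** Let $a^2=\lim\operatorname{Var}\xi\ge\varsigma/\epsilon'^2$ and $\beta=\lim\operatorname{Cov}(\varphi,\xi)/a^2$. In the limit, $\varphi-\beta\xi$ is independent of $\xi$ and has variance at most $C\epsilon^2$.

The variables $\xi-S$ and $\xi'-S$ are uncorrelated and asymptotically jointly normal. Hence, for every real $z$,

$$E\big|E(e^{\mathrm iz(\xi-S)}\mid y)-e^{-z^2(a^2-\varsigma)/2}\big|^2\to0.$$

Thus the conditional law of $\xi-S$ given $y$ converges weakly, in probability, to $\mathcal N(0,a^2-\varsigma)$. The limit has no atoms, so the convergence is uniform over intervals.

Let $q$ be a continuous, compactly supported probability density. Let $f$ be its ratio to the $\mathcal N(0,a^2)$ density. Reweight the prior by the bounded factor $f(\xi)/Ef(\xi)$. Under the new prior, $\mathcal A$ still has probability tending to one. On $\mathcal A$ we have $\|H\|\le C\epsilon\le\varrho$. Also,

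$$\limsup P(|\varphi-\beta\xi|>\sqrt\epsilon)\le C\epsilon.$$

By the conditional convergence, the best probability of locating $\beta\xi$ within a given distance from $y$ converges to the corresponding probability in the problem

$$\xi\sim q,\qquad S\mid\xi\sim\mathcal N\big(\varsigma\xi/a^2,\ \varsigma-\varsigma^2/a^2\big),$$

in which only $S$ is observed. This is a normal location problem. As $q$ is dilated, the best probability tends to that of a centred normal error with variance

$$(\beta a^2/\varsigma)^2(\varsigma-\varsigma^2/a^2)=\varsigma+O(\epsilon),$$

where we used (7.1).

The lower limit in the theorem is therefore at least $P(|\mathcal N(0,\varsigma+O(\epsilon))|>x+\sqrt\epsilon)-C\epsilon$. Let $\epsilon\to0$ and then $m_0\to\infty$. ∎

## 8 Appendix

### 8.1 Proof of Lemma 4.2

We use Theorem 2.1 of Bandeira, Boedihardjo and van Handel (2023), in the arXiv numbering. Let $Y=B_0+\sum g_lB_l$, with Hermitian $d\times d$ coefficients and i.i.d. standard Gaussian $g_l$. Let $Y_{\rm free}=B_0\otimes1+\sum B_l\otimes s_l$, with free semicircular $s_l$. Put

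$$\sigma^2=\Big\|\sum_{l\ge1}B_l^2\Big\|,\qquad v^2=\|\operatorname{Cov}Y\|,\qquad\sigma_*^2=\sup_{|u|=|u'|=1}\sum_{l\ge1}|u^*B_lu'|^2.$$

With probability at least $1-e^{-x^2}$, every eigenvalue of $Y$ lies within $C(\sqrt{v\sigma}\log^{3/4}d+\sigma_*x)$ of the spectrum of $Y_{\rm free}$.

Fix $\varepsilon$. Since $\omega_t^2\le\kappa$, we can write $Z=A(\zeta)$ with $\zeta$ standard complex Gaussian, where (4.1)–(4.3) hold. Moreover,

$$\sum_lA_lBA_l\preceq\kappa\mathcal S(B)\quad\text{for }B\succeq0.\tag{8.1}$$

The bound on $\|Z\|$ follows from (4.3). By (4.1) and (4.2), the part of $Z$ indexed by $J$ has norm $O(p^{-1/6})$, outside an event of probability $e^{-\sqrt p}$. We may therefore omit these indices.

Fix $z$ and $w$ as in (4.5), and write $G=G(w)$. The free model of $I-zGZ$ is $1-z\sum GA_l\otimes c_l$, with free circular $c_l$. On the full Fock space $c_l=\ell_l+\ell_l'^*$, where $\ell_l$ and $\ell_l'$ are the creation operators of an orthonormal family. Put

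$$\mathbf L=z\sum GA_l\otimes\ell_l,\qquad\mathbf R=z\sum GA_l\otimes\ell_l'^*.$$

Then $\mathbf R\mathbf L=0$, so the free model factors as $(1-\mathbf R)(1-\mathbf L)$.

Let $\mathcal G(B)=GBG^*$. The relations between creation operators, together with (8.1), give

$$\|\mathbf R^m\|^2\le(\kappa|z|^2)^m\|(\mathcal G\mathcal S)^m(I)\|,\qquad\|\mathbf L^m\|^2\le(\kappa|z|^2)^m\|(\mathcal S\mathcal G^*)^m(I)\|.$$

Since $M\succeq0$ and $|w|\ge r$, we have $|w-\alpha_i|\ge r-\alpha_i$ for $i>K$. Hence $G$ is $G(r)$ times a commuting contraction. By (2.1), $(\mathcal G\mathcal S)^{m-1}(I)$ has Frobenius norm at most $C\sqrt p\,(1-\delta/2)^m$. One more application of $\mathcal S$ converts this into an operator norm bound and removes the factor $\sqrt p$, by (4.1). The same argument applies to $\mathcal S\mathcal G^*$. Thus

$$\|\mathbf R^m\|^2+\|\mathbf L^m\|^2\le C\big(\theta^{-2}(1-\delta/4)\big)^m=C\theta^{2m}.$$

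Both factors of the free model have bounded inverses.

Apply the cited theorem to the Hermitian dilation of $I-zGZ$. Its parameters satisfy $\sigma\le C$, $v\le Cp^{-1/6}$ and $\sigma_*\le Cp^{-1/2}$. Taking $x=p^{1/4}$ shows that the least singular value of $I-zGZ$ is at least $c$, with probability at least $1-e^{-\sqrt p}$.

When $\|Z\|\le C_0$, this matrix is a Lipschitz function of $(z,1/w)$ on a bounded set. A net of bounded cardinality makes the estimate uniform. ∎

### 8.2 Computation

We use the colour coding method of Alon, Yuster and Zwick (1995), as do Hopkins and Steurer (2017). Let $k=\lceil C_1\log p\rceil$ and $d=2Kk$. Let $F$ be $F_j$, $F_iF_j$ or an entry of $\Psi_j$.

Colour the summands independently and uniformly with $d$ colours, and let $B_a$ be the sum of those with colour $a$. Using Newton's identities, compute $F(\sum_az_aB_a)$ in the ring $\mathbb R[z_1,\dots,z_d]/(z_1^2,\dots,z_d^2)$. This ring has dimension $2^d=p^{O(1)}$. Multiply each coefficient of degree $m$ by $d^m(d-m)!/d!\le e^d$, and add the results. Given the data, this sum has mean $U[F]$.

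Given the colouring, apply Lemma 4.1 to the summands $B_a$ and each homogeneous part of $F$. Together with (4.3), it bounds the second moment of the sum by $p^C(1+\sum_a\|EB_a\|)^{2d}$. Matrix Hoeffding and Assumption 1 show that the average of this bound over colourings is $p^{O(1)}$.

An average over polynomially many colourings therefore approximates $U[F]$ in $L^2$ to within any prescribed power of $1/p$. Since $b_j\ge p^{-C}$, Theorems 2.1–2.3 remain true for the resulting estimators. They require $np^{O(1)}$ arithmetic operations.
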